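\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Delay in Heavy-tailed Streaming Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many heavy-tailed stochastic gradients are needed to improve an initial estimate with probability $1-\delta$. For the clipped SGD of Tsai, Prasad, Balakrishnan and Ravikumar, this number is a delay of order $(\kappa+a)\log(1/\delta)$, where $\kappa$ is the condition number and $a$ measures the growth of the noise. Their proof uses smoothness only at the true parameter. Under that assumption, we show that the optimal delay in high dimension is of order $\kappa+(a+\sqrt\kappa/\log(2\kappa))\log(1/\delta)$. The lower bound holds for every algorithm that sees one gradient per sample, and a streaming algorithm with batch size two attains it. The $\sqrt\kappa$ term disappears under sub-Gaussian noise, so finite variance is polynomially harder. We also determine the coefficient of $\log(1/\delta)$, up to absolute constants, in every dimension $p$ and at every noise level. For ill-conditioned problems, its sharp constant at small noise is the Helly number $p+1$.
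\end{abstract}

\section{Introduction}

A central message of heavy-tailed statistics is that a finite variance is as good as a Gaussian tail. Tsai et al.~\cite{tsai} carried this message to streaming estimation. Suppose that the risk is $\tau_\ell$-strongly convex with condition number $\kappa$, and that the gradient noise at $\theta$ has variance at most $\alpha\|\theta-\theta^*\|^2+\beta$. Their Theorem~1 shows that \texttt{clipped-SGD} reduces the error from $r$ to $\epsilon$, with probability $1-\delta$, using
\begin{equation}\label{eq:source}
O\left(\gamma\,\frac r\epsilon+\frac{\beta\log(1/\delta)}{\tau_\ell^2\epsilon^2}\right)\ \text{samples, where}\quad
\gamma\asymp\left(\kappa+\frac{\alpha}{\tau_\ell^2}\right)\log\frac1\delta .
\end{equation}
The second term is already necessary for estimating a Gaussian mean. What remains to be understood is the \emph{delay} $\gamma$.

The delay contains the product $\kappa\log(1/\delta)$, which involves no noise parameter. It arises because the proof keeps the true gradient inside the clipping region, and so each outlier may be as large as the largest true gradient. This looks like a defect of clipping, which a better algorithm should replace by $\kappa+\log(1/\delta)$. We therefore ask:
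\begin{center}
\emph{Do heavy tails force the conditioning of a problem into the price of confidence?}
\end{center}
They do, under the smoothness assumption that the proof of \eqref{eq:source} uses, namely smoothness at $\theta^*$. Our contributions are the following.
\begin{itemize}
\item We prove a lower bound for all gradient-based algorithms, with any memory and any batch size. At constant noise level, the coefficient of $\log(1/\delta)$ is at least of order $h/\log(2h)$, where $h=\min\{p,\sqrt\kappa\}$. Under sub-Gaussian noise it is $O(1)$.
\item We give a streaming algorithm with batch size two and $O(p)$ storage that matches this bound in all parameters when $p\ge\kappa$. The best possible delay in \eqref{eq:source} is then of order
\begin{equation}\label{eq:delay}
\gamma^\star=\kappa+\left(\frac{\sqrt\kappa}{\log(2\kappa)}+\frac{\alpha}{\tau_\ell^2}\right)\log\frac1\delta .
\end{equation}
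\item We match the coefficient of $\log(1/\delta)$ in all remaining dimensions. For $\kappa\ge1+64p^2$ we also find its exact constant as the noise tends to zero.
\end{itemize}

\subsection{Related Work}

\paragraph{Heavy-tailed stochastic optimization.}
Later analyses of clipping keep a product of conditioning and confidence. Das et al.~\cite{das} sharpen the statistical term of \eqref{eq:source}, with a delay of order at least $\kappa^{3/2}\log(1/\delta)$. The product $\kappa\log(1/\delta)$ appears in the bounds of Sadiev et al.~\cite{sadiev}, who also treat conditions anchored at the solution, and in the last-iterate bounds of Liu~\cite{liu}. Under global smoothness, acceleration reduces it to $\sqrt\kappa\log(1/\delta)$, up to other logarithms~\cite{gorbunov}.

\paragraph{High-probability lower bounds.}
The lower bounds of \cite{devroye,jiang,nekrasova,zhang} concern the statistical term, which scales with the noise. To our knowledge, no earlier bound forces the condition number into the coefficient of $\log(1/\delta)$ in our setting. Noiseless convex optimization with smoothness only at the minimizer was studied by Goujaud et al.~\cite{goujaud}.

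\paragraph{Search with lies.}
We view outliers as lies in a search game~\cite{rivest}. Helly-type arguments are known to matter for proper online learning~\cite{hanneke}, corrupted contextual search~\cite{krish} and cutting-plane methods~\cite{basu}. Our low-dimensional algorithms borrow multiplicative weights~\cite{lw}, centerpoint queries~\cite{basu}, the bookkeeping of distant pairs of hypotheses~\cite{dasgupta}, and the choice of a center by majority~\cite{hsu}.

\section{Background and Problem Formulation}

An instance consists of a distribution $P$ and a loss $\loss(\theta,x)$ that is convex and differentiable in $\theta\in\R^p$. The risk $\calR(\theta)=\E_{x\sim P}\loss(\theta,x)$ is $\tau_\ell$-strongly convex with minimizer $\theta^*$. As in \cite{tsai}, the gradients are unbiased and
\begin{equation}\label{eq:noise}
\E\|\nabla\loss(\theta,x)-\nabla\calR(\theta)\|^2\le\alpha\|\theta-\theta^*\|^2+\beta
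\end{equation}
for all $\theta$, where $\alpha\ge0$ and $\beta>0$. We assume \emph{smoothness at the true parameter}:
\begin{equation}\label{eq:smooth}
\calR(\theta)-\calR(\theta^*)\le\frac{\tau_u}2\|\theta-\theta^*\|^2\quad\text{for all }\theta .
\end{equation}
Two examples illustrate this condition.
\begin{enumerate}
\item \textbf{Globally smooth risks.} Every unconstrained instance of \cite{tsai} satisfies \eqref{eq:smooth}. Conversely, the proof of their Theorem~1 uses smoothness only through two inequalities between an iterate and $\theta^*$. Lemma~\ref{lm:angle} derives both from \eqref{eq:smooth}, with $2\tau_u-\tau_\ell$ in place of $\tau_u$.
\item \textbf{Regularized M-estimation.} Let $\calR$ be a convex $L$-Lipschitz function plus $\frac{\tau_\ell}2\|\theta\|^2$. If $\calR$ is $\tau$-smooth within distance $r_0$ of $\theta^*$, then \eqref{eq:smooth} holds with $\tau_u=\max\{\tau,\tau_\ell+4L/r_0\}$, however sharply $\calR$ bends elsewhere.
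\end{enumerate}

An algorithm knows the parameters above and a point $\theta^1$ with $\|\theta^1-\theta^*\|\le r$. At each step it chooses a query $\theta\in\R^p$, as a measurable function of a random seed and the earlier answers. It then receives $\nabla\loss(\theta,x)$ for a fresh sample $x\sim P$. Let $N^*(\delta)$ be the least number of steps with which some algorithm guarantees, on every instance,
\[
\Pr\big(\|\widehat\theta-\theta^*\|\le r/4\big)\ge1-\delta .
\]
We express our results through
\[
\kappa=\frac{\tau_u}{\tau_\ell},\qquad a=\frac{\alpha}{\tau_\ell^2},\qquad b=\frac{\beta}{\tau_\ell^2r^2},\qquad s=a+b,
\]
\begin{equation}\label{eq:Gamma}
\Gamma_0=\frac1{\log(1+1/s)},\qquad \Gamma(h)=\Gamma_0+\frac{h}{\log(1+h^2/b)} .
\end{equation}
After translating and rescaling, we may take $\theta^1=0$ and $r=\tau_\ell=1$, so that $(\tau_u,\alpha,\beta)=(\kappa,a,b)$. Algorithms and proofs use these units, and $B$ is the closed unit ball. Throughout, $0<\delta\le1/16$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

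\section{Main Results}

\begin{theorem}[Lower bound]\label{thm:lower}
For all values of the parameters, with $h=\min\{p,\sqrt\kappa\}$,
\[
N^*(\delta)\gtrsim\min\{p,\kappa\}+\Gamma(h)\log(1/\delta).
\]
\end{theorem}

To match this bound, we add one test to \texttt{clipped-SGD}. We draw two gradients and skip the step if they disagree. Write $\clip(g,t)=\min\{1,t/\|g\|\}g$, and let $\mathcal P_B$ be the projection onto $B$. We fix $K=10^7$ and make no attempt to optimize constants.

\begin{algorithm}[ht]
\caption{Paired clipped SGD.}\label{alg}
\textbf{Input:} horizon $T$. Set $\lambda=K(1+s)$, $H=\max\{\sqrt\kappa,\lambda\}$ and $\eta=1/(4\kappa+\lambda)$.
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Draw two independent stochastic gradients $g,g'$ at $\theta^t$.
\State $\widehat g\leftarrow\clip(g,2H)$ if $\|g-g'\|\le\lambda$, and $\widehat g\leftarrow0$ otherwise.
\State $\theta^{t+1}\leftarrow\mathcal P_B(\theta^t-\eta\widehat g)$.
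\EndFor
\end{algorithmic}
\textbf{Output:} $\frac1T\sum_{t=1}^T\theta^t$.
\end{algorithm}

\begin{theorem}[Streaming upper bound]\label{thm:stream}
Algorithm~\ref{alg} reaches error $r/4$ with probability $1-\delta$ using
\[
O\big(\kappa+\Gamma(\sqrt\kappa)\log(1/\delta)\big)
\]
samples. If moreover $\E\exp(\|\nabla\loss(\theta^*,x)\|^2/\beta)\le e$, then $\Gamma(\sqrt\kappa)$ can be replaced by $\Gamma_0$.
\end{theorem}

\begin{theorem}[Low-dimensional upper bound]\label{thm:lowdim}
For all values of the parameters,
\[
N^*(\delta)\lesssim(1+s)p^2\log(2\kappa+s)+\Gamma(p)\log(1/\delta).
\]
\end{theorem}

\paragraph{Remarks:}
a) For $p\ge\kappa$, Theorems~\ref{thm:lower} and~\ref{thm:stream} give $N^*(\delta)\asymp\kappa+\Gamma(\sqrt\kappa)\log(1/\delta)$ at every confidence level. For every $p$, the three theorems give $N^*(\delta)\asymp\Gamma(\min\{p,\sqrt\kappa\})\log(1/\delta)$ for all sufficiently small $\delta$.

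b) The separation from light tails appears at high confidence. Take $p\ge\kappa\ge3$, $a=0$, $b=1$ and $\delta=e^{-\kappa}$. Then $O(\kappa)$ gradients suffice under sub-Gaussian noise. Under the variance bound alone, the optimal number is of order $\kappa^{3/2}/\log\kappa$.

c) The two parts of the noise condition \eqref{eq:noise} act differently. Both enter $\Gamma_0$, but only $\beta$ enters the second term of \eqref{eq:Gamma}. The reason is that a convex loss can push an iterate away from $\theta^*$ only if its gradient at $\theta^*$ is nonzero.

d) Our upper bounds hold in particular for globally $\tau_u$-smooth risks. \emph{We do not claim Theorem~\ref{thm:lower} for that smaller class.} Our hard losses are infinitely differentiable, but their global smoothness constant is not bounded in terms of $\tau_u$. Thus any analysis that beats \eqref{eq:delay} must use more about the risk than the analysis in \cite{tsai} does.

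\section{Consequences for Heavy-tailed Estimation}

\subsection{The Optimal Delay}

\begin{corollary}\label{cor:delay}
For $\epsilon\le r/4$, restarting Algorithm~\ref{alg} achieves \eqref{eq:source} with $\gamma^\star$ in place of $\gamma$. Conversely, let $p\ge\kappa$, and let $\gamma$ be independent of $\beta$, $r$ and $\epsilon$. If $C_0(\gamma r/\epsilon+\beta\log(1/\delta)/(\tau_\ell\epsilon)^2)$ gradients always suffice for error $\epsilon$ with probability $1-\delta$, then $\gamma\ge c\gamma^\star$, where $c>0$ depends only on $C_0$.
\end{corollary}

So the dependence on $\alpha$ in the delay of \cite{tsai} is optimal. The factor $\kappa$ in front of $\log(1/\delta)$ can be lowered to $\sqrt\kappa/\log(2\kappa)$, and no further.

\subsection{A Sharp Constant in Fixed Dimension}

\begin{theorem}\label{thm:sharp}
Fix $p$ and $\kappa\ge1+64p^2$, and let $\alpha=0$. As $b\to0$, both
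\[
\liminf_{\delta\to0}\frac{N^*(\delta)}{\log(1/\delta)}\quad\text{and}\quad
\limsup_{\delta\to0}\frac{N^*(\delta)}{\log(1/\delta)}\quad\text{equal}\quad\frac{p+1+o(1)}{\log(1/b)} .
\]
\end{theorem}

Here $\beta$ bounds the total variance, summed over all coordinates. The factor $p+1$ is therefore not the usual dimension factor from the trace of a covariance matrix.

\section{Proof Sketch}

\paragraph{(i) One loss that imitates many.}
Let $v_1,\dots,v_d$ be the vertices of a regular simplex of radius about $d$. The loss $\frac12\|\theta\|^2+\max_i\ip{v_i}{\theta}$ divides the space into $d$ cells. Pulling $v_j$ through the origin changes the gradient only in cell $j$, and yet it moves the minimizer by a constant. The new loss satisfies \eqref{eq:smooth} with $\kappa\asymp d^2$.

\paragraph{(ii) Few outliers are enough.}
Instance $j$ draws the original loss with probability $q\asymp b/d^2$, and the modified loss otherwise. Some cell receives at most $N/d$ queries. With probability at least $q^{N/d}$, all of them see the original loss, and the modification goes unnoticed.

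\paragraph{(iii) Why nothing is worse.}
Condition \eqref{eq:smooth} makes the cosine between $\nabla\calR(\theta)$ and $\theta-\theta^*$ at least $1/\sqrt\kappa$. One clipped outlier therefore cancels only $O(\sqrt\kappa)$ good steps. In dimension $p$, Helly's theorem provides queries for which one outlier cancels only $O(p)$ good steps.

\section{Conclusion and Future Direction}

We have determined the optimal delay under smoothness at the true parameter. Heavy tails contribute a geometric term to it, which no amount of memory removes. Two questions remain. For $p<\kappa$, we have not identified the optimal term that is independent of $\delta$. Also, the algorithm behind Theorem~\ref{thm:lowdim} stores a net, and we do not know whether $O(p)$ storage suffices when $p<\sqrt\kappa$.

\appendix
\section{Organization}

Appendix~\ref{app:lower} proves the lower bound. Appendix~\ref{app:tools} collects the tools for the upper bounds, which are proved in Appendices~\ref{app:stream} and~\ref{app:lowdim}. Appendix~\ref{app:cons} proves the consequences. We write $k=\log(1/\delta)$. From $t/(1+t)\le\log(1+t)\le t$ we obtain
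\begin{equation}\label{eq:elem}
s\le\Gamma_0\le1+s,\qquad \frac h{\log(1+h^2/b)}\le h+\frac bh\le2b\quad\text{if }1\le h\le b .
\end{equation}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For a finite nonempty set $U\subset\R^p$ and a shift $\omega$, define the $1$-strongly convex function
\[
F_U^\omega(\theta)=\tfrac12\|\theta\|^2+\max_{v\in U}\ip v{\theta-\omega}.
\]
We first show that these functions can be smoothed without the algorithm noticing. Given a finite set $\mathcal V$ and a seed, call a query \emph{reachable} if the algorithm can make it when every earlier answer equals its query plus an element of $\mathcal V$.

\begin{lemma}\label{lm:smoothing}
Fix an algorithm with $N$ steps, a finite set $\mathcal V\subset\R^p$ and $\zeta_0>0$. There are a point $\omega$, a smooth probability density $\chi$ supported in $\zeta_0B$, and a set of \emph{good} seeds of probability at least $1/2$, with the following property. For a good seed and a reachable query $\theta$, the numbers $\ip v{\theta-\omega}$, $v\in\mathcal V$, are distinct. Moreover, for every nonempty $U\subseteq\mathcal V$, the $C^\infty$ function $F_U=\int F_U^{\omega'}\chi(\omega')\,d\omega'$ satisfies
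\[
\nabla F_U(\theta)=\theta+\arg\max_{v\in U}\ip v{\theta-\omega}.
\]
\end{lemma}
\begin{proof}
Each seed has finitely many reachable queries, and they do not depend on $\omega$. So for almost every $\omega$, none of them lies on a hyperplane $\ip{v-v'}{\theta-\omega}=0$ with $v\ne v'$ in $\mathcal V$. By Fubini's theorem, some $\omega$ with $\|\omega\|<\zeta_0/2$ has this property for almost every seed.

Choose $\zeta<\zeta_0/2$ so small that, with probability at least $1/2$, all reachable queries are more than $2\zeta$ from all these hyperplanes. Call such seeds good, and take $\chi$ supported within $\zeta$ of $\omega$. The order of the numbers $\ip v{\theta'-\omega'}$ is then the same for all $\theta'$ within $\zeta$ of $\theta$ and all $\omega'$ in the support of $\chi$. This gives the formula.
\end{proof}

To verify \eqref{eq:smooth} we use one estimate. If $\|\Delta\|\le\Lambda$, $\ip\Delta y\le-2/3$ and $\|\omega'\|\le1/(6\Lambda)$, then
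\begin{equation}\label{eq:hinge}
\ip\Delta{\theta-\omega'}_+\le\big(\Lambda\|\theta-y\|-\tfrac12\big)_+\le\tfrac12\Lambda^2\|\theta-y\|^2\quad\text{for all }\theta .
\end{equation}

\begin{lemma}[The simplex bound]\label{lm:simplex}
Let $d$ be an integer with $2\le d\le p+1$ and $1+64(d-1)^2\le\kappa$. Put $q=\min\{b,1\}/(64d^2)$. Then
\[
N^*(\delta)\ge\frac{d\,\log(1/(4\delta))}{\log(1/q)} .
\]
\end{lemma}
\begin{proof}
\textbf{The instances.} Take unit vectors $e_1,\dots,e_d\in\R^p$ with sum zero and pairwise inner products $-1/(d-1)$. Let $v_i=4(d-1)e_i$, $U_0=\{v_1,\dots,v_d\}$ and $\Lambda=8(d-1)$. For $j\le d$ and $\rho\in\{1/3,1\}$, set
\[
y=\rho e_j,\qquad w=-\frac{\rho+4q(d-1)}{1-q}\,e_j,\qquad U_{j,\rho}=\{v_i:i\ne j\}\cup\{w\}.
\]
Then $qv_j+(1-q)w=-y$ and $\|w\|\le2$. The convex hull of $U_0$ contains $0$ and $\frac1{d-1}\sum_{i\ne j}v_i=-4e_j$, so it contains $w$. Its diameter is at most $\Lambda$.

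Fix an algorithm with $N$ steps and failure probability at most $\delta$. Apply Lemma~\ref{lm:smoothing} to the union of all these sets, with $\zeta_0=1/(6\Lambda)$. In instance $(j,\rho)$, the loss is $F_{U_0}$ with probability $q$ and $F_{U_{j,\rho}}$ otherwise.

\textbf{Checking the assumptions.} Both losses are smooth and $1$-strongly convex. Their gradients lie in $\theta+\mathrm{conv}(U_0)$, so the gradient variance is at most $q\Lambda^2\le b$ everywhere. For each $\omega'$ in the support of $\chi$, the function $qF^{\omega'}_{U_0}+(1-q)F^{\omega'}_{U_{j,\rho}}$ equals a constant plus
\[
\tfrac12\|\theta-y\|^2+q\max_{i\ne j}\ip{v_i-v_j}{\theta-\omega'}_++(1-q)\max_{i\ne j}\ip{v_i-w}{\theta-\omega'}_+ .
\]
Here $\ip{v_i-v_j}y=-4\rho d$ and $\ip{v_i-w}y\le-2\rho$, and both are at most $-2/3$. Apply \eqref{eq:hinge} and average over $\omega'$. This shows that $\theta^*=y\in B$ and that \eqref{eq:smooth} holds with constant $1+\Lambda^2\le\kappa$.

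\textbf{The failure probability.} Fix a good seed. Consider the \emph{reference run}, in which every loss is $F_{U_0}$. Let $n_j$ be the number of its steps with maximizer $v_j$, so that $\sum_jn_j=N$. At all other steps $F_{U_{j,\rho}}$ gives the same answer as $F_{U_0}$, because $w\in\mathrm{conv}(U_0)$.

On instance $(j,\rho)$, the loss $F_{U_0}$ is drawn at all of those $n_j$ steps with probability $q^{n_j}$. In that case the run coincides with the reference run, by induction on the steps. For each $j$, the reference output is at least $1/3$ away from $e_j/3$ or from $e_j$. Given the seed, the failure probability averaged over the $2d$ instances is therefore at least
\[
\frac1{2d}\sum_{j=1}^dq^{n_j}\ge\frac12q^{N/d},
\]
by Jensen's inequality. Averaging over seeds gives $\delta\ge\frac14q^{N/d}$.
\end{proof}

The other two terms follow standard lines. The next lemma is a two-point bound in the style of \cite{devroye}, and the one after it adapts the string-guessing argument of \cite{braun}.

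\begin{lemma}\label{lm:two}
$N^*(\delta)\ge\frac12\Gamma_0\log(1/(2\delta))$. In particular, $N^*(\delta)\ge1$.
\end{lemma}
\begin{proof}
Let $y=\pm e$ for a unit vector $e$, and define $q$ by $q/(1-q)=\max\{a,b\}\ge s/2$. If $a\ge b$, let the loss be $0$ with probability $q$ and $\|\theta-y\|^2/(2(1-q))$ otherwise. If $a<b$, let it be $\frac12\|\theta\|^2$ with probability $q$ and $\frac12\|\theta-y/(1-q)\|^2$ otherwise.

In both cases the risk is $\frac12\|\theta-y\|^2$ plus a constant. The gradient variance is $a\|\theta-y\|^2$ in the first case and $b$ in the second. With probability $q^N$ no answer depends on $y$, so $\delta\ge q^N/2$. Finally, $\log(1/q)\le\log(1+2/s)\le2/\Gamma_0$.
\end{proof}

\begin{lemma}\label{lm:noiseless}
If $n\ge2$ is even, $n\le p$ and $1+25n\le\kappa$, then $N^*(\delta)>n/4$.
\end{lemma}
\begin{proof}
Here $e_1,\dots,e_n$ are coordinate vectors. For $\sigma\in\{\pm1\}^n$, let $y=n^{-1/2}\sum_i\sigma_ie_i$, $v_i=-4\sqrt n\,\sigma_ie_i$ and $U_\sigma=\{v_1,\dots,v_n,-y\}$. Fix an algorithm with $N\le n/4$ steps. Apply Lemma~\ref{lm:smoothing} to $\bigcup_\sigma U_\sigma$, with $\Lambda=5\sqrt n$ and $\zeta_0=1/(6\Lambda)$, and use the deterministic loss $F_{U_\sigma}$. Up to a constant,
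\[
F^{\omega'}_{U_\sigma}(\theta)=\tfrac12\|\theta-y\|^2+\max_i\ip{v_i+y}{\theta-\omega'}_+,\qquad\text{where }\ip{v_i+y}y=-3 .
\]
By \eqref{eq:hinge}, this is an admissible instance with $\theta^*=y$.

Fix a good seed and draw $\sigma$ uniformly. To answer a query $\theta$, inspect the signs $\sigma_i$ in decreasing order of $|\theta_i-\omega_i|$. Stop at the first \emph{mismatch} $\sigma_i\ne\mathrm{sign}(\theta_i-\omega_i)$. If there is one, the answer is $\theta+v_i$, since $-y=\frac1{4n}\sum_iv_i$.

A sign inspected for the first time is a mismatch with conditional probability $1/2$. If more than $n/2$ signs are ever inspected, then the first $n/2$ of them produced at most $N-1<n/4$ mismatches on first inspection. This has probability at most $1/2$. Otherwise, flipping all uninspected signs preserves the run and moves $y$ by at least $\sqrt2$. So the algorithm fails with probability at least $1/4$ given a good seed, and at least $1/8>\delta$ overall.
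\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemmas~\ref{lm:two} and~\ref{lm:noiseless} give $N^*(\delta)\gtrsim\min\{p,\kappa\}+\Gamma_0k$. If $h<9$ or $b\ge h$, then $\Gamma(h)\le10\Gamma_0$ by \eqref{eq:Gamma} and \eqref{eq:elem}, and we are done. Otherwise $\kappa\ge81$, and $d=1+\lfloor h/9\rfloor$ is admissible in Lemma~\ref{lm:simplex}. We have $h/9\le d\le h$. Since $h^2/b\ge h\ge9$, we also have $1/q\le(h^2/b)^4$. Hence $N^*(\delta)\gtrsim hk/\log(1+h^2/b)$.
\end{proof}

\section{Tools for the Upper Bounds}\label{app:tools}

At a query $\theta$, write $u=\theta-\theta^*$ and $m=\nabla\calR(\theta)$. The following is the strongly convex version of an inequality in \cite{goujaud}.

\begin{lemma}\label{lm:angle}
We have $\ip mu\ge\|u\|^2$ and $\|m\|^2+(2\kappa-1)\|u\|^2\le2\kappa\ip mu$. Consequently $\|m\|\le(2\kappa-1)\|u\|$ and $\ip mu\ge\|m\|\|u\|/\sqrt\kappa$.
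\end{lemma}
\begin{proof}
The first inequality follows from strong convexity. The function $f=\calR-\calR(\theta^*)-\frac12\|\cdot-\theta^*\|^2$ is convex and nonnegative, with $\nabla f(\theta)=m-u$. It vanishes if $\kappa=1$. Otherwise, for every $v$,
\[
\tfrac{\kappa-1}2\|v\|^2\ge f(\theta^*+v)\ge\ip{m-u}{v-u}.
\]
Taking $v=(m-u)/(\kappa-1)$ gives $\|m-u\|^2\le2(\kappa-1)\ip{m-u}u$, which is the second inequality. It implies $\|m-u\|\le2(\kappa-1)\|u\|$. The last claim follows from the AM--GM inequality and $2\kappa-1\ge\kappa$.
\end{proof}

From now on all queries lie in $B$. For a sample $x$, write $g=\nabla\loss(\theta,x)$, $\xi=g-m$ and $G=\|\nabla\loss(\theta^*,x)\|$. Then
\begin{equation}\label{eq:basic}
\|u\|\le2,\qquad\|m\|\le4\kappa,\qquad\E\|\xi\|^2\le4s,\qquad\E G^2\le b,\qquad\ip gu\ge-2G .
\end{equation}
The last inequality holds because the gradient of a convex loss is monotone.

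Fix $c_0=10^{-4}$, $c_1=1/(320K)$ and $\lambda=K(1+s)$. In the next lemma $h\ge1$ is arbitrary, $H=\max\{h,\lambda\}$ and $\Gamma=\Gamma(h)$.

\begin{lemma}\label{lm:mgf}
(a) Suppose that $Y\le20\lambda$, $\E Y\le c_0$, $\E Y^2\le225s$ and $0<\nu\le c_1/\Gamma_0$. Then $\E e^{\nu Y}\le1+2c_0\nu$.

(b) Let $n\ge4$ and $0<\nu\le c_1n/\Gamma$. Let $M\ge0$ satisfy $\E M^n\le(4b)^{n/2}$, and let $A$ be an event with $\Pr(A)\le(64s/\lambda^2)^{n/2}$. Then $V=20\min\{\max\{M,\lambda\},H\}$ satisfies
\[
\E\big[Ve^{\nu V}\mathbf 1_{A\cup\{M>\lambda\}}\big]\le c_0 .
\]
\end{lemma}
\begin{proof}
(a) Since $e^t\le1+t+t^2e^{t_+}$, it suffices to show $225s\nu e^{20\nu\lambda}\le c_0$. If $s\ge1$, then $s\nu\le c_1$ and $20\nu\lambda\le1/8$. If $s<1$, then $\nu\le c_1\log(2/s)$ and $e^{20\nu\lambda}\le(2/s)^{1/8}$. In both cases $s\nu e^{20\nu\lambda}\le2c_1$, and $450c_1\le c_0$.

(b) We claim that
\begin{equation}\label{eq:logs}
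\frac\lambda\Gamma\le2K\log\frac{2\lambda^2}s,\qquad\text{and}\qquad\frac{\min\{t,H\}}\Gamma\le2K\log\frac{2t^2}b\quad\text{for }t\ge\lambda .
\end{equation}
The first inequality holds because $\lambda\log(1+1/s)$ is at most $2K$ for $s\ge1$, and at most $2K\log(2/s)$ for $s<1$. It implies the second when $H=\lambda$. When $H=h$, note that $\log(1+t^2/b)/t$ decreases for $t\ge3\sqrt b$, and that $\lambda\ge3\sqrt b$. So $t'=\min\{t,h\}$ satisfies $t'/\Gamma\le t'\log(1+h^2/b)/h\le\log(1+t'^2/b)$, which proves the claim.

On $\{M>\lambda\}$ we have $V\le20M$, and \eqref{eq:logs} gives $e^{\nu V}\le(2M^2/b)^{n/8}$. This event contributes at most
\[
20(2/b)^{n/8}\lambda^{1-3n/4}\,\E M^n\le20\lambda(8b/\lambda^2)^{3n/8}.
\]
On $A\cap\{M\le\lambda\}$ we have $V=20\lambda$ and $e^{\nu V}\le(2\lambda^2/s)^{n/8}$. This event contributes at most $20\lambda(324s/\lambda^2)^{3n/8}$. As $n\ge4$, the sum is at most $40\lambda(324s/\lambda^2)^{3/2}\le40\cdot18^3/K^2\le c_0$.
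\end{proof}

We also use the following consequence of Markov's inequality. If $D_1,\dots,D_T$ are adapted and $\E[e^{\nu D_t}\mid\text{past}]\le1+c\nu$, then
\begin{equation}\label{eq:markov}
\Pr\Big(\sum_{t\le T}D_t\le cT+k/\nu\Big)\ge1-\delta .
\end{equation}

\section{Proof of Theorem \ref{thm:stream}}\label{app:stream}

Take $h=\sqrt\kappa$ and $\nu=c_1/\Gamma$. Define the \emph{deficit} of a step by $D=\frac12\|u\|^2-\ip{\widehat g}u+\frac\eta2\|\widehat g\|^2$. Since $\theta^*\in B$,
\begin{equation}\label{eq:recursion}
\|u_{t+1}\|^2\le(1-\eta)\|u_t\|^2+2\eta D_t .
\end{equation}
We condition on the past and bound $D$ in two ways. Primes refer to the second sample of the pair.

\paragraph{A bound from the variance.}
Write $\widehat g=\phi g$ with $\phi=\mathbf 1\{\|g-g'\|\le\lambda\}\min\{1,2H/\|g\|\}$. Let $\phi_0=\min\{1,2H/\|m\|\}$ and $Z=(\|\xi\|+\|\xi-\xi'\|)/\lambda$. By \eqref{eq:basic}, $\E Z^2\le25s/\lambda^2$.

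If the pair is accepted, then $|\phi-\phi_0|\le\phi_0\|\xi\|/(2H)$. If it is rejected, then $\phi=0$ and $Z>1$. In both cases $|\phi-\phi_0|\le\phi_0Z$. Lemma~\ref{lm:angle} gives
\[
\phi_0\ip mu\ge\min\{\|u\|^2,\,2H\|u\|/\sqrt\kappa\}=\|u\|^2,\qquad
\tfrac\eta2\|\widehat g\|^2\le\eta\phi\|m\|^2+\eta\|\xi\|^2\le\tfrac\phi2\ip mu+\|\xi\|^2/\lambda .
\]
Hence
\[
D\le\tfrac12\|u\|^2(1-\phi/\phi_0)-\phi\ip\xi u+\|\xi\|^2/\lambda\ \le\ D':=2Z-\phi\ip\xi u+\|\xi\|^2/\lambda .
\]
Let $Y=\min\{D',20\lambda\}$. As $\E[\phi_0\ip\xi u]=0$, the Cauchy--Schwarz inequality gives
\[
\E Y\le2\E Z+2\E[Z\|\xi\|]+4s/\lambda\le(10\sqrt s+24s)/\lambda\le c_0 .
\]
Also $|Y|\le2Z+2\|\xi\|+\min\{\|\xi\|^2/\lambda,20\lambda\}\le2Z+7\|\xi\|$, so $\E Y^2\le225s$. Thus Lemma~\ref{lm:mgf}(a) applies to $Y$.

\paragraph{A bound from convexity.}
Let $M=\min\{G,G'\}$, so that $\E M^4\le\E[G^2G'^2]\le b^2$. If the pair is accepted, applying \eqref{eq:basic} to both samples gives $\ip gu\ge-2M-2\lambda$. Moreover $\|\widehat g\|\le2H$ and $\eta H^2\le\lambda$. So in all cases
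\[
D\le2+\min\{2M+2\lambda,\,4H\}+2\lambda\le V,
\]
with $V$ as in Lemma~\ref{lm:mgf}(b). That lemma applies with $n=4$ and $A=\emptyset$.

\paragraph{Combining the bounds.}
If $D\le20\lambda$, then $D\le Y$. Otherwise $Y=20\lambda$ and $M>\lambda$. Since $e^t\le1+te^t$,
\begin{equation}\label{eq:combine}
\E e^{\nu D}\le\E e^{\nu Y}+\nu\,\E\big[Ve^{\nu V}\mathbf 1_{\{M>\lambda\}}\big]\le1+3c_0\nu .
\end{equation}
Sum \eqref{eq:recursion} and use \eqref{eq:markov}. With probability at least $1-\delta$,
\[
\|\widehat\theta-\theta^*\|^2\le\frac1T\sum_{t\le T}\|u_t\|^2\le\frac1{\eta T}+6c_0+\frac{2k}{\nu T}.
\]
This is at most $1/16$ for $T=\lceil64(1/\eta+k/\nu)\rceil$. Since $s\le\Gamma_0$, we have $T\lesssim\kappa+\Gamma k$.

\paragraph{Light tails.}
Suppose that $\E e^{G^2/b}\le e$. Take instead $\nu=c_1/\Gamma_0\le c_1/\sqrt s$, and let $X=G/\sqrt s$. On $\{M>\lambda\}$ we have $X>K\sqrt s$. There $V\le20G\le20X^2/K$ and $\nu V\le X$. As $X^2e^X\le2e^{X^2}$, we get $\E[Ve^{\nu V}\mathbf 1_{\{M>\lambda\}}]\le40e/K\le c_0$. So \eqref{eq:combine} holds for this $\nu$, and $T\lesssim\kappa+\Gamma_0k$ suffices. \qed

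\section{Proof of Theorem \ref{thm:lowdim}}\label{app:lowdim}

Take $h=p$. When a gradient estimate $\widehat g$ is obtained at $\theta$, we charge each candidate $y$ the amount
\[
C(y)=\min\{z(y)_+,\,p\},\qquad z(y)=\|\theta-y\|^2-\ip{\widehat g}{\theta-y}.
\]
By strong convexity, an exact gradient never charges $\theta^*$. We need a query that charges a typical candidate, and an estimate that rarely charges $\theta^*$ much.

\subsection{Choosing the query}

Helly's theorem states that finitely many convex sets in $\R^p$ have a common point if every $p+1$ or fewer of them do~\cite{matousek}.

\begin{lemma}\label{lm:helly}
Let $\pi$ be a distribution on a finite set $\mathcal Y\subset B$ that gives mass at most $1/2$ to every open ball of radius $1/10$. There is a $\theta\in B$ such that $\E_{y\sim\pi}C(y)\ge1/400$ for every $\widehat g\in\R^p$.
\end{lemma}
\begin{proof}
Call $S\subseteq\mathcal Y$ \emph{small} if $\pi(S)\le1/(4(p+1))$. For small $S$, let $Q_S$ be the set of means of the distributions $\pi'\le\frac43\pi$ with $\pi'(S)=0$. It is a convex subset of $B$. Any $p+1$ or fewer of these sets intersect, as we see by conditioning $\pi$ on the complement of the union of the small sets. Let $\theta$ lie in all of them.

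Given $\widehat g$, let $S=\{y:z(y)>p\}$. If $S$ is not small, then $\E_\pi C\ge p/(4(p+1))\ge1/8$. Otherwise take $\pi'$ as above with mean $\theta$. It gives mass at least $1/3$ to the points at distance at least $1/10$ from $\theta$. Therefore
\[
\E_\pi C\ge\tfrac34\E_{\pi'}C\ge\tfrac34\E_{\pi'}z=\tfrac34\E_{\pi'}\|\theta-y\|^2\ge\tfrac1{400}.\qedhere
\]
\end{proof}

\subsection{Estimating the gradient}

Let $\nu_0=c_1/\Gamma_0$, and let $n$ be the least even integer with $n\ge\max\{4,2/(c_0\nu_0)\}$. Thus $n\lesssim1+s$. At the query $\theta$, draw gradients $g'_1,\dots,g'_n$ and $g_1,\dots,g_n$.

Call $g'_i$ a \emph{center} if $\|g'_i\|\le4\kappa+2\lambda$ and more than half of $g'_1,\dots,g'_n$ lie within $\lambda$ of it. If there is no center, set $\widehat g=0$. Otherwise let $\bar g$ be the first center, and set
\[
\widehat g=\bar g+\frac1n\sum_{i=1}^n\clip(g_i-\bar g,4\lambda).
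\]
In both cases $\|\widehat g\|\le4\kappa+6\lambda$.

\begin{lemma}\label{lm:estimate}
Let $W=\min\{(z(\theta^*)-2c_0)_+,\,p\}$ and $\nu=c_1n/(2\Gamma)$. Then $\E e^{\nu W}\le1+2c_0\nu$.
\end{lemma}
\begin{proof}
Let $A$ be the event that at least half of the $g'_i$ are more than $\lambda/2$ from $m$. By Chebyshev's inequality and a union bound, $\Pr(A)\le2^n(16s/\lambda^2)^{n/2}=(64s/\lambda^2)^{n/2}$.

\textbf{Outside $A$.} Condition on the $g'_i$. A center exists, and every center is within $3\lambda/2$ of $m$. Let $\Pi$ be the projection onto the ball of radius $4\lambda$ around $\bar g$. This ball contains all points within $2\lambda$ of $m$. The variables $Y_i=\ip{m-\Pi g_i}u$ are independent, with
\[
|Y_i|\le\min\{2\|\xi_i\|,11\lambda\},\qquad\E Y_i=\E\ip{g_i-\Pi g_i}u\le2\E\big[\|\xi_i\|\mathbf 1_{\{\|\xi_i\|>2\lambda\}}\big]\le4s/\lambda\le c_0 .
\]
Also $z(\theta^*)\le\ip{m-\widehat g}u=\frac1n\sum_iY_i$. Lemma~\ref{lm:mgf}(a) and a Chernoff bound give $\Pr(W>t)\le e^{-n\nu_0t}$ for $t\ge0$. Since $\nu\le n\nu_0/2$, the conditional expectation of $e^{\nu W}$ is at most $1+\nu/(n\nu_0-\nu)\le1+c_0\nu$.

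\textbf{On $A$.} Let $M$ be the $(n/2)$-th smallest of $G'_1,\dots,G'_n$. Then $M^n\le\sum_{|I|=n/2}\prod_{i\in I}G_i'^2$, so $\E M^n\le(4b)^{n/2}$. If a center exists, some $g'_i$ within $\lambda$ of $\bar g$ has $G'_i\le M$. This $g'_i$ is within $5\lambda$ of $\widehat g$, so \eqref{eq:basic} gives $z(\theta^*)\le4+2M+10\lambda$. If there is no center, then $z(\theta^*)\le4$.

As $W\le p\le H$, we obtain $W\le V$ in both cases. Lemma~\ref{lm:mgf}(b) now gives $\E[(e^{\nu W}-1)\mathbf 1_A]\le\nu\E[Ve^{\nu V}\mathbf 1_A]\le c_0\nu$.
\end{proof}

\subsection{The algorithm}

Let $\mathcal Y\subset B$ be a $\varrho$-net of $B$ with $\varrho=c_0/(4+4\kappa+6\lambda)$ and $|\mathcal Y|\le(3/\varrho)^p$. Let $L(y)$ be the total charge of $y$ so far. Give each ordered pair $(y,y')\in\mathcal Y^2$ with $\|y-y'\|\ge1/5$ the weight
\[
\exp\big(-(L(y)+L(y'))/(2p)\big).
\]
After normalization, the two marginals are the same distribution $\pi$. An open ball of radius $1/10$ contains at most one member of each pair, so Lemma~\ref{lm:helly} applies to $\pi$. In each of $T$ rounds we query the point given by that lemma, compute $\widehat g$, and add the charges. We output a minimizer $\widehat y$ of $L$.

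Since $e^{-t}\le1-t/2$ on $[0,1]$, each round multiplies the total weight by at most $1-1/(800p)$. At the end, every pair therefore satisfies
\begin{equation}\label{eq:pairs}
\tfrac12\big(L(y)+L(y')\big)\ge T/800-2p\log|\mathcal Y| .
\end{equation}
Let $y^*\in\mathcal Y$ be within $\varrho$ of $\theta^*$. In each round $z(y^*)\le z(\theta^*)+c_0$, so $C(y^*)\le W+3c_0$. By Lemma~\ref{lm:estimate} and \eqref{eq:markov}, with probability at least $1-\delta$,
\[
L(\widehat y)\le L(y^*)\le5c_0T+k/\nu .
\]
For $T=\lceil2000(2p\log|\mathcal Y|+k/\nu)\rceil$, this is smaller than the right side of \eqref{eq:pairs}. Hence $\|\widehat y-y^*\|<1/5$ and $\|\widehat y-\theta^*\|\le1/4$. The number of samples is $2nT\lesssim(1+s)p^2\log(2\kappa+s)+\Gamma k$. \qed

\section{Proofs of the Consequences}\label{app:cons}

\subsection{Proof of Corollary \ref{cor:delay}}

Let $J=\lceil\log_4(r/\epsilon)\rceil$. For $i=J,\dots,1$, run Algorithm~\ref{alg} from the previous output, with radius $4^i\epsilon$ and failure probability $\delta/(2i^2)$. Stage $i$ has $b=16^{-i}\beta/(\tau_\ell\epsilon)^2$. Treating $b\le\sqrt\kappa$ and $b>\sqrt\kappa$ separately, \eqref{eq:elem} gives $\Gamma(\sqrt\kappa)\lesssim a+b+\sqrt\kappa/\log(2\kappa)$. The total number of samples is thus
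\[
O\big(\gamma^\star J\log(2J)+\beta k/(\tau_\ell\epsilon)^2\big),
\]
and $J\log(2J)\lesssim r/\epsilon$.

For the converse, take $\epsilon=r/4$. Theorem~\ref{thm:lower} gives an absolute constant $c'>0$ such that, for every $b>0$,
\[
4C_0\gamma+16C_0bk\ge c'\Big(\kappa+ak+\frac{\sqrt\kappa\,k}{\log(1+\kappa/b)}\Big).
\]
For all $\kappa\ge1$ we have $\sqrt\kappa/\log(1+\kappa/b)\ge1/(2+\log(1+1/b))$. So a sufficiently small $b$, depending only on $C_0$, makes $16C_0bk$ at most half of the right side. For this $b$, $\log(1+\kappa/b)$ is at most a constant multiple of $\log(2\kappa)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

The lower bound is Lemma~\ref{lm:simplex} with $d=p+1$. For the upper bound we use the centerpoint theorem~\cite{matousek}. It states that every finitely supported distribution on $\R^p$ has a point such that each closed halfspace containing it has mass at least $1/(p+1)$. This point lies in the convex hull of the support.

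Fix $\varepsilon>0$. Let $\zeta=1/(20000\kappa^2)$, let $\mathcal Y\subset B$ be a finite $\zeta$-net of $B$, and let $y^*\in\mathcal Y$ be within $\zeta$ of $\theta^*$. Start with unit weights on $\mathcal Y$. At each step, query a centerpoint $\theta$ of the normalized weights and receive $g$.
\begin{itemize}
\item If $\|g\|\le1/20$, record a \emph{vote} for $\theta$.
\item Otherwise make a \emph{cut}: multiply by $e^{-\varepsilon}$ the weight of each $y$ with $\ip g{\theta-y}\le0$.
\end{itemize}
After $N$ steps, output the center of a closed ball of radius $1/12$ that contains the most votes. Call an answer a \emph{lie} if $\|g-m\|>\zeta$. Let $L_1$ and $L_2$ be the numbers of lies among the cuts and among the votes.

\textbf{Cuts.} A truthful cut has $\|m\|\ge1/40$. By Lemma~\ref{lm:angle} and \eqref{eq:basic},
\[
\ip g{\theta-y^*}\ge\ip mu-6\kappa\zeta\ge\frac1{3200\kappa}-6\kappa\zeta>0 .
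\]
So the final weight of $y^*$ is at least $e^{-\varepsilon L_1}$. Every cut multiplies the total weight by at most $1-(1-e^{-\varepsilon})/(p+1)$. Since $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$, there are at most $(p+1)(1+\varepsilon)(L_1+\varepsilon^{-1}\log|\mathcal Y|)$ cuts.

\textbf{Votes.} A truthful vote has $\|u\|\le\|m\|\le1/12$. If there are more than $L_2$ truthful votes, the chosen ball contains one of them, and the error is at most $1/6$. So on failure there are at most $2L_2\le(p+1)L_2$ votes.

Failure therefore requires
\[
L_1+L_2\ge L_0:=\frac N{(p+1)(1+\varepsilon)}-\frac{\log|\mathcal Y|}\varepsilon .
\]
Each answer is a lie with conditional probability at most $b/\zeta^2$. For $b\le\zeta^2$, the failure probability is thus at most $2^N(b/\zeta^2)^{L_0}$. For all sufficiently small $b$, it follows that
\[
\limsup_{\delta\to0}\frac{N^*(\delta)}{\log(1/\delta)}\le\left(\frac{\log(\zeta^2/b)}{(p+1)(1+\varepsilon)}-\log2\right)^{-1}.
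\]
Multiply by $\log(1/b)$, let $b\to0$, and then let $\varepsilon\to0$. \qed

\end{document}
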